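# Sharp Convergence Conditions for Hierarchical Overlapping Coordination of Convex Problems with Two Decompositions

Claude

*Autonomous unpublished manuscript*

Hierarchical overlapping coordination (HOC) solves a differentiable convex problem by alternating between two decompositions. A known rank condition ensures that a regular accumulation point is optimal. We replace it with a weaker cone splitting condition that requires no constraint qualification. When the constraint functions are convex and analytic on the whole space, the new condition is also necessary for the conclusion to hold for every objective. It can be tested in polynomial time at regular points, whereas the test is coNP-complete for general linear constraints. Under Lipschitz gradients and two constraint qualifications, a uniform version of the condition is equivalent to uniform local contraction on least-distance problems and yields convergence rates. On a polytope, convergence for every objective implies a rate that depends only on the diameter and on the Lipschitz constant of the objective gradient.

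## Nomenclature

| Symbol | Meaning |
|---|---|
| $C_j$ | reduced cone of decomposition $j\in\{\alpha,\beta\}$ |
| $e_k$ | objective error $f(x_k)-\inf_F f$ |
| $F$, $F_j(x)$ | feasible set and its slice $F\cap(x+V_j)$ |
| $f_z$ | least-distance objective $\frac12\lVert x-z\rVert^2$ |
| $G_j(x)$ | decrease of $f$ available in $F_j(x)$ |
| $H_j$, $y_j$ | indicator matrix and linking variables, $H_jx=y_j$ |
| $I(x)$ | indices of the inequalities active at $x$ |
| $J$ | Jacobian of the equalities and active inequalities |
| $L_i$ | subspace along which $g_i$ varies linearly |
| $T(x)$ | linearized feasible cone at $x$ |
| $V_j$, $W_j$ | null space of $H_j$ and its reduced subspace |

## I. Introduction

A large design problem often separates into small subproblems once a few linking variables are held fixed. The linking variables must then be updated by some other means. HOC does this by switching to a second decomposition, in which they are free. We study the method for the problem

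$$\min f(x)\quad\text{subject to}\quad x\in F:=\{x\in X: A^Ex=c^E,\ g(x)\le0\},\tag{1}$$

where $X\subset\mathbb R^n$ is open and convex, and $f$ and the finitely many $g_i$ are convex and differentiable on $X$. Their gradients are therefore continuous.

HOC originates with Macko and Haimes [1], and criteria for linear constraints were developed by Park et al. [2]. The nonlinear case was treated by Michelena et al. [3]. Let $\hat J(p)$ be a maximal independent set of rows of the Jacobian of all constraints at $p$. Their main result (Corollary 4.3 of [3]) states that a regular accumulation point $p$ solves Problem (1) if

$$\begin{bmatrix}\hat J(p)\\ H_\alpha\\ H_\beta\end{bmatrix}\ \text{has full row rank.}\tag{2}$$

A single bound on a linking variable violates condition (2), and the result gives no rate of convergence. The present paper improves it as follows.

1. Theorem 4.2 replaces both regularity and condition (2) by one splitting condition. For constraint functions that are convex and analytic on $\mathbb R^n$, this condition is necessary and sufficient for the conclusion to hold for all objectives. For general constraints satisfying Slater's condition, no weaker criterion can be based on the same first-order data.
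2. Theorem 5.2 characterizes uniform local contraction on least-distance problems, and Theorem 5.3 gives rates. Both assume Lipschitz gradients and two constraint qualifications. The qualifications hold for all linear constraints and under the hypotheses of [3].
3. Theorem 3.1 shows that on a polytope HOC either fails for some objective or converges for all of them. In the second case, objectives with Lipschitz gradient have a rate free of any condition number of the constraints.

HOC is a form of block coordinate descent, and several related theories are available. Two-block minimization over a product set is analyzed by Grippo and Sciandrone [4] and Beck [5]. Tseng and Yun [6] allow linear coupling with adaptively chosen blocks. Dlask and Werner [7] identify a class of linear programs whose interior coordinate-wise minima are global. The requirement that search directions generate the tangent cones is familiar from pattern search [8].

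The closest rate results concern Schwarz methods [9, 10]; see also [11] for sharp contraction factors in composite quadratic problems. References [9, 10] assume a stable decomposition of differences of feasible points. Here we derive an approximate decomposition from a condition on the Jacobian and prove a converse. Section VI contains a curved feasible set to which our results apply, although condition (2) and the decomposition assumption of [10] both fail.

## II. Hierarchical Overlapping Coordination

Let $y_\alpha=H_\alpha x$ and $y_\beta=H_\beta x$ be two disjoint groups of variables. Put $V_j=\ker H_j$ and $F_j(x)=F\cap(x+V_j)$. Problem $j$ at $x$ is the minimization of $f$ over $F_j(x)$. The number of independent subproblems into which it separates plays no role in the analysis.

### A. Generic HOC Algorithm

*Step 1.* Choose $x_0\in F$.

*Step 2.* For $k=0,1,\dots$, let $x_{k+1}$ be any solution of Problem $\alpha$ at $x_k$ if $k$ is even, and of Problem $\beta$ at $x_k$ if $k$ is odd.

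An infinite sequence obtained in this way is an *HOC sequence*. Accumulation points are understood to lie in $X$, and hence in $F$.

We call $p\in F$ **safe** if, for every differentiable convex $f$ and every HOC sequence with accumulation point $p$, the point $p$ solves Problem (1). In these terms, the result of [3] says that regular points satisfying condition (2) are safe.

### B. Properties of HOC

Define $G_j(x)=f(x)-\inf_{F_j(x)}f$. For $k\ge1$, the point $x_k$ already solves one of the two problems, so

$$G_\alpha(x_k)+G_\beta(x_k)=f(x_k)-f(x_{k+1}).\tag{3}$$

If the sequence has an accumulation point, then the decreasing values $f(x_k)$ converge, and both $G_j(x_k)$ tend to zero.

The linearized cone at $x\in F$ is

$$T(x)=\{d: A^Ed=0,\ \nabla g_i(x)^td\le0\ \text{for } i\in I(x)\}.$$

By convexity, $F-x\subset T(x)$. The point $x$ is *regular* if the gradients of the equalities and active inequalities are linearly independent.

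*Slater's condition* holds at $x$ if some $w\in T(x)$ satisfies $\nabla g_i(x)^tw<0$ for every nonaffine active $g_i$. This is true at regular points and for linear constraints. Under this condition $d+\varepsilon w$ is a feasible direction for every $d\in T(x)$ and $\varepsilon>0$. Hence $T(x)$ is the closed cone generated by $F-x$.

**Lemma 2.1.** Let $p\in F$, and let $K$ be a closed convex cone that contains $F_\alpha(p)-p$ and $F_\beta(p)-p$ but not $F-p$. Then, for some objective $f_z$, HOC started at $p$ stays at $p$, and $p$ is not optimal.

*Proof.* By separation, there is a vector $c$ with $c^td\le0$ on $K$ and $c^t(x-p)>0$ for some $x\in F$. Take $z=p+c$, so that $\nabla f_z(p)=-c$. Then $p$ is the unique minimizer of $f_z$ on each slice, while $x-p$ is a feasible descent direction. ∎

The function $f_z$ is fully separable. Our necessity results therefore remain valid for the separable objectives to which HOC is usually applied.

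We also use Hoffman's bound [12]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

## III. Convergence Under Linear Constraints

For a polytope, the safety of all points can be read from its edges. The next proof combines the parametric objective argument of Gass and Saaty [13] with the estimate of Frank and Wolfe [14].

**Theorem 3.1.** If $F$ is a nonempty polytope, the following are equivalent:

(a) Every point of $F$ is safe.

(b) The direction of every edge of $F$ lies in $V_\alpha$ or in $V_\beta$.

(c) For every linear objective, any two consecutive HOC steps from a feasible point, taken in either order, reach a solution.

If these statements hold, $\nabla f$ is $L$-Lipschitz on $F$, and $\Delta$ is the diameter of $F$, then

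$$e_k\le\frac{2L\Delta^2}{k+2}\qquad(k\ge2).\tag{4}$$

*Proof.* (a) ⇒ (b). Let $d$ be an edge direction at a vertex $v$, and let $K$ be the polyhedral cone generated by $F-v$. Lemma 2.1 gives $K=(K\cap V_\alpha)+(K\cap V_\beta)$. Because $d$ spans an extreme ray of $K$, it lies in one of the two summands.

(b) ⇒ (c). By symmetry, suppose that $x$ minimizes a linear function $c$ on $F_\alpha(x)$. Linear programming duality gives $\xi\in V_\alpha^\perp$ such that $x$ minimizes $c+\xi$ on $F$. Thus $x$ is a convex combination of vertices $v$ that minimize $c+\xi$.

It suffices to find, for each such $v$, a vertex $v'\in v+V_\beta$ that minimizes $c$ on $F$. The same convex combination of the vertices $v'$ is then a solution lying in $F_\beta(x)$.

Let $s_0$ be the least $s\in[0,1]$ for which some vertex in $v+V_\beta$ minimizes $c+s\xi$ on $F$. The set of such $s$ is closed and contains 1. Among the vertices that qualify for $s_0$, choose $v'$ to maximize $\xi^tv'$.

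Suppose $s_0>0$. For each $s\in[0,s_0)$, some adjacent vertex $v'+d$ satisfies $(c+s\xi)^td<0$. One edge $d$ does so along a sequence $s\uparrow s_0$. Optimality of $v'$ at $s_0$ then gives

$$(c+s_0\xi)^td=0,\qquad \xi^td>0.$$

Hence $d\notin V_\alpha$, and so $d\in V_\beta$. The vertex $v'+d$ contradicts the choice of $v'$. Therefore $s_0=0$.

(c) ⇒ (a). For $k\ge1$, the point $x_k$ minimizes the linear function $\nabla f(x_k)$ on the slice just used. By (c), the next slice contains a minimizer $v_k$ of this function over $F$. Convexity gives $\nabla f(x_k)^t(v_k-x_k)\le-e_k$. Comparing $x_{k+1}$ with $x_k+t(v_k-x_k)$, we obtain

$$e_{k+1}\le(1-t)e_k+o(t),\qquad 0\le t\le1.$$

The remainder is uniform in $k$ because $\nabla f$ is uniformly continuous on $F$. Letting $k\to\infty$ and then $t\downarrow0$ shows that $e_k\to0$, which proves (a).

In the Lipschitz case the remainder is at most $L\Delta^2t^2/2$. Taking $k=1$ and $t=1$ proves (4) for $k=2$. Taking $t=2/(k+2)$ proves the induction step, since $(k+1)/(k+2)^2\le1/(k+3)$. ∎

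**Remark 3.2.** The order in (4) cannot be improved. On $[-1,1]^2$, take $y_\alpha=u$, $y_\beta=v$, $f=\frac12(u^2+v^2)-\rho uv$, and $x_0=(1,1)$. Then $e_k=\frac12(1-\rho^2)\rho^{2k-2}$. For $\rho^2=1-1/k$, this exceeds $1/(6k)$, while $L\Delta^2\le16$.

## IV. Convergence Under Nonlinear Constraints

With curved constraints, a direction available at $p$ may be unavailable at the iterates approaching $p$ (Example 6.3). We therefore isolate directions that remain feasible nearby.

For each $i$, choose a subspace $L_i$ such that $\nabla g_i(x)^td$ is independent of $x\in X$ whenever $d\in L_i$. Take $L_i=\mathbb R^n$ if $g_i$ is affine. For nonaffine $g_i$, two choices are useful:

- The *table choice* is the span of the coordinates on which $g_i$ does not depend. It can be read from the functional dependence table.
- The *maximal choice* is the largest admissible subspace.

Fix $p\in F$, and define

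$$D_j=\{d\in T(p)\cap V_j:\ \text{for each } i\in I(p),\ \nabla g_i(p)^td<0\ \text{or}\ d\in L_i\}.$$

Its closure is computed by the following procedure, which adapts the constancy directions and facial reduction of [15, 16].

*Step 1.* Set $W=V_j$.

*Step 2.* If some $i\in I(p)$ has $W\not\subset L_i$ and $\nabla g_i(p)^td=0$ for all $d\in T(p)\cap W$, replace $W$ by $W\cap L_i$ and repeat this step.

*Step 3.* Set $W_j=W$ and $C_j=T(p)\cap W_j$.

Each index causes at most one reduction, and each test is a linear program.

**Lemma 4.1.** The closure of $D_j$ is $C_j$.

*Proof.* Suppose that $D_j\subset T(p)\cap W$ and that index $i$ causes a reduction. Every $d\in D_j$ has $\nabla g_i(p)^td=0$ and hence lies in $L_i$. By induction, $D_j\subset C_j$.

At termination, each active $i$ with $W_j\not\subset L_i$ has a negative derivative along some vector of $C_j$. Let $w$ be the sum of these vectors. Then $d+\varepsilon w\in D_j$ for all $d\in C_j$ and $\varepsilon>0$. ∎

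The **splitting condition** at $p$ is

$$F-p\subset C_\alpha+C_\beta.\tag{5}$$

The right side is a polyhedral, hence closed, subcone of $T(p)$. Under Slater's condition, (5) is therefore equivalent to

$$T(p)=C_\alpha+C_\beta.\tag{6}$$

**Theorem 4.2.** Let $p\in F$.

(a) If condition (5) holds, then $p$ is safe. No constraint qualification is required.

(b) Condition (5) is also necessary for $p$ to be safe in each of the following cases:

- $W_\alpha=V_\alpha$ and $W_\beta=V_\beta$.
- Every active $g_i$ extends to a convex real-analytic function on $\mathbb R^n$, and its subspace $L_i$ is maximal.

(c) Suppose that Slater's condition holds at $p$ and (5) fails. Then $p$ is not safe for some problem with the same equalities whose inequalities are convex quadratics with the same values and gradients at $p$ and the same subspaces $L_i$.

*Proof.* (a) Let a subsequence of an HOC sequence converge to $p$, and fix $d\in D_j$. Choose an open ball $B\subset X$ about $p$ on which the inactive constraints stay negative and the strict inequalities $\nabla g_i(p)^td<0$ persist. For every other active $i$ we have $d\in L_i$, so $\nabla g_i(x)^td=0$ throughout $X$.

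Thus no constraint active at $p$ increases along $d$ within $B$. For each sufficiently small fixed $t>0$, it follows that $x_k+td\in F_j(x_k)$ for all large $k$ in the subsequence. Hence

$$f(x_k+td)\ge f(x_k)-G_j(x_k).$$

By Eq. (3), the limit of this inequality is $f(p+td)\ge f(p)$. Therefore $\nabla f(p)^td\ge0$ on $D_j$, and by Lemma 4.1 the same holds on $C_\alpha+C_\beta$. Condition (5) and convexity show that $p$ is optimal.

(b) By Lemma 2.1, it suffices to prove $F_j(p)-p\subset C_j$. This is immediate if $W_j=V_j$.

In the analytic case, let $p+d\in F_j(p)$, and let $i$ be active with $\nabla g_i(p)^td=0$. Convexity and feasibility give $g_i(p+td)=0$ for $0\le t\le1$. By analyticity this holds for all real $t$. For any $x$, we then have

$$0\ge g_i(x)+\nabla g_i(x)^t(p+td-x)\qquad(t\in\mathbb R),$$

which forces $\nabla g_i(x)^td=0$. Thus $d\in L_i$, and so $d\in D_j$.

(c) Replace each $g_i$ by

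$$\tilde g_i(x)=g_i(p)+\nabla g_i(p)^t(x-p)+\operatorname{dist}(x-p,L_i)^2.$$

The maximal subspace for $\tilde g_i$ is exactly $L_i$. The cones $T(p)$ and $C_j$ are unchanged, and Slater's condition still holds. Hence (6), and with it (5), fails for the new problem, and part (b) applies. ∎

With the table choice, the construction in (c) preserves the dependence table and the affine constraints. Under Slater's condition, (6) is thus the weakest criterion for safety that uses only these data and the constraint values and gradients at $p$.

**Corollary 4.3.** Let $F$ be compact, let each $g_i$ be convex and analytic on $\mathbb R^n$, and take the $L_i$ maximal. Then $e_k\to0$ for every differentiable convex objective and every HOC sequence if and only if (5) holds at every extreme point of $F$.

*Proof.* By compactness, the first statement means that every point is safe. By Theorem 4.2, it remains to extend (5) from the extreme points to all of $F$.

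The preceding proof shows that $C_j(p)$ is the closed cone generated by $F_j(p)-p$. Write $p=\sum\lambda_lp_l$ as a convex combination of extreme points with all $\lambda_l>0$. A direction feasible at $p_l$ is feasible at $p$, so $C_j(p_l)\subset C_j(p)$. For $x\in F$, we conclude that

$$x-p=\sum\lambda_l(x-p_l)\in C_\alpha(p)+C_\beta(p).\qquad∎$$

At a regular point, the splitting condition reduces to ranks. Let $J$ be the Jacobian of the equalities and active inequalities at $p$. Choose matrices $B_j$ with $\ker B_j=W_j$, and set

$$K_j=\begin{bmatrix}J\\B_j\end{bmatrix},\qquad K_{\alpha\beta}=\begin{bmatrix}J\\B_\alpha\\B_\beta\end{bmatrix}.$$

**Theorem 4.4.** At a regular point, condition (5) holds if and only if both of the following hold:

(i) $\operatorname{rank}K_\alpha+\operatorname{rank}K_\beta=\operatorname{rank}J+\operatorname{rank}K_{\alpha\beta}$.

(ii) For each active inequality, deleting its row lowers the rank of at least one of $K_\alpha$ and $K_\beta$.

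Consequently, (5) can be tested in polynomial time when $J$ and the $L_i$ are given by rational data.

*Proof.* Statement (i) is the dimension formula for $\ker J=\ker K_\alpha+\ker K_\beta$. Statement (ii) says that each active $i$ has a vector $r_i\in W_\alpha\cup W_\beta$ for which $Jr_i$ has entry $-1$ in row $i$ and zeros elsewhere. These vectors and $\ker J$ generate $T(p)$, so (i) and (ii) imply (6).

Conversely, assume (6). If $d=d_\alpha+d_\beta$ with $d_j\in C_j$, then every row of $J$ that vanishes on $d$ vanishes on both summands. Applying this to $d\in\ker J$ gives (i).

By regularity, there is a vector $d$ for which $Jd$ has entry $-1$ in row $i$ and zeros elsewhere. A positive multiple of one of its summands serves as $r_i$, which gives (ii). The matrices $B_j$ are obtained from polynomially many linear programs of polynomial size. ∎

**Corollary 4.5.** A regular point satisfying condition (2) satisfies condition (5).

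*Proof.* The rows of $J$, $H_\alpha$, and $H_\beta$ are jointly independent. Hence some vector of $T(p)\cap V_\alpha\cap V_\beta$ has negative product with every active inequality gradient. No reduction occurs, so we may take $B_j=H_j$. Both statements of Theorem 4.4 follow from independence. ∎

Theorem 4.2 thus contains the main result of [3]. Unless P = NP, the regularity assumption cannot be dropped from the polynomial-time test.

**Theorem 4.6.** Given rational linear constraints and a rational feasible point, deciding whether the point is safe is coNP-complete, even with one linking variable in each decomposition.

*Proof.* For linear constraints $W_j=V_j$, and safety is equivalent to (6). The cone $T(p)$ has rational generators of polynomial size. If (6) fails, one of them lies outside $C_\alpha+C_\beta$, which a linear program verifies. The problem is therefore in coNP.

Given distinct vertices $s_1,t_1,s_2,t_2$ of a directed graph, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [17]. Add arcs $a=(t_1,s_2)$ and $b=(t_2,s_1)$. Let $F$ be the cone of nonnegative circulations, and take $y_\alpha=x_a$, $y_\beta=x_b$, and $p=0$.

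The extreme rays of $T(0)=F$ are spanned by the simple directed cycles. Hence (6) fails exactly when a simple cycle contains both $a$ and $b$. This happens exactly when the two paths exist. ∎

**Remark 4.7.** Theorem 4.2 extends to any number of decompositions visited cyclically, with $\sum_jC_j$ in (5), if safety is defined using strictly convex objectives.

Indeed, $f$ lies between $f(x_{k+1})$ and $f(x_k)$ on the segment joining these points. If $x_k\to p$ along a subsequence but $x_{k+1}-x_k\not\to0$, then $f$ is constant on a nontrivial limiting segment, which is impossible. Each decomposition is therefore applied along a subsequence tending to $p$, on which its $G_j$ tends to zero. The rest of the proof is unchanged.

Convexity alone is insufficient for this extension. Consider the tetrahedron with vertices $0$, $(1,1,0)$, $(1,0,1)$, $(0,1,1)$, and let each of three decompositions fix one coordinate. Splitting holds at every vertex, since each edge direction has a zero coordinate. Yet minimization of the coordinate sum, with the first, third, and second coordinates fixed in turn, can cycle through the three nonzero vertices.

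## V. Rate of Convergence for Nonlinear Convex Problems

Fix $p\in F$. Let $Z$ be the common null space of $A^E$ and the gradients of the affine inequalities active at $p$. Let $N(x)$ be the Jacobian at $x$ of the nonaffine inequalities active at $p$. We assume the following.

(A1) The gradients $\nabla g_i$ are Lipschitz near $p$.

(A2) The restriction of $N(p)$ to $Z$ is surjective.

(A3) For each $j$, some $w_j\in T(p)\cap V_j$ has $\nabla g_i(p)^tw_j<0$ for every nonaffine active $g_i$, except possibly those depending only on $y_j$.

All three assumptions hold for linear constraints, and (A2) holds at every regular point. Under (A3), the table choice gives $W_j=V_j$.

Write $T_j(x)=T(x)\cap V_j$. We say that **uniform splitting** holds at $p$ if there is a constant $\kappa$ such that, for all $x\in F$ near $p$, every $d\in T(x)$ can be written as

$$d=d_\alpha+d_\beta,\qquad d_j\in T_j(x),\qquad\|d_j\|\le\kappa\|d\|.\tag{7}$$

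For a single pair of cones, such a bound is Jameson's property (G) [18].

Condition (7) concerns infinitesimal moves and ignores constraints that are almost active. To obtain finite moves from $x$, we apply it at a nearby point where those constraints are exactly active.

**Lemma 5.1.** Assume (A1)–(A3) and uniform splitting at $p$. There are an open ball $U$ about $p$ and constants $\theta\in(0,1]$ and $C$ with the following property. For all $x,\hat x\in F\cap U$, with $r=\|\hat x-x\|$, there are points $x^j\in F_j(x)$ such that

$$\|x^j-x\|\le Cr,\qquad\|x^\alpha+x^\beta-2x-\theta(\hat x-x)\|\le Cr^2.\tag{8}$$

*Proof.* Assume $r>0$. The constants below are independent of $x$ and $\hat x$, and every constructed point is within $O(r)$ of $x$. By shrinking $U$, we keep all these points in a fixed closed ball in $X$ where the local assumptions apply and the constraints outside $I(p)$ are negative.

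Put $S=\{i\in I(p):g_i(x)\ge-r\}$. We first find $\bar x\in F$ with

$$\|\bar x-x\|=O(r),\qquad S\subset I(\bar x).$$

Consider the equalities and the affine inequalities in $I(p)$, with those in $S$ imposed as equations. This system is solved by $p$, and $x$ violates it by at most $r$. There are finitely many possible sets $S$, so Hoffman's bound gives a solution $\tilde x$ within $O(r)$ of $x$.

By (A2), some matrix $R$ with columns in $Z$ makes $N(p)R$ the identity. Prescribe the value 0 for each nonaffine constraint in $S$, and the value $g_i(x)$ for each nonaffine constraint in $I(p)\setminus S$. These values differ from those at $\tilde x$ by $O(r)$.

Near $p$, the matrix $N(\cdot)R$ is within $1/2$ of the identity. The contraction mapping principle therefore gives a point $\bar x=\tilde x+R\lambda$, with $\|\lambda\|=O(r)$, that has the prescribed values. The equalities and the affine constraints in $I(p)$ are unaffected, so $\bar x$ is as required.

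Both $a=\hat x-\bar x$ and $b=x-\bar x$ lie in $T(\bar x)$. Split them by (7), and set $d_j=a_j-b_j$. Then

$$d_j\in V_j\cap\ker A^E,\qquad d_\alpha+d_\beta=\hat x-x,\qquad\|d_j\|\le M_1r$$

for a constant $M_1$. If $j'$ denotes the other decomposition, then for $0<\theta\le1$,

$$x+\theta d_j-\bar x=b_{j'}+(1-\theta)b_j+\theta a_j\in T(\bar x).$$

For $i\in S$, it follows that $g_i(x+\theta d_j)\le0$ if $g_i$ is affine. Otherwise (A1) gives $g_i(x+\theta d_j)\le M_2r^2$ for a constant $M_2$.

For $i\in I(p)\setminus S$, we have $g_i(x+\theta d_j)\le-r+\ell M_1\theta r$, where $\ell$ is a local Lipschitz constant of the constraints. Fix $\theta$ so that $\ell M_1\theta\le1$.

Finally, choose $\sigma>0$ so that the derivatives required to be negative in (A3) are at most $-\sigma$ near $p$. Put

$$x^j=x+\theta d_j+(M_2/\sigma)r^2w_j.$$

The last term lowers those nonaffine constraints by at least $M_2r^2$. It preserves the equalities and does not raise the affine constraints in $I(p)$. Constraints depending only on $y_j$ have the same values at $x^j$ as at $x$. Hence $x^j\in F_j(x)$, and (8) follows. ∎

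Suppose that $\nabla f$ is locally Lipschitz on $X$. Expand $f(x)-f(x^j)$ to first order, sum over $j$, and use (8). This gives

$$G_\alpha(x)+G_\beta(x)\ge\theta\nabla f(x)^t(x-\hat x)-M\|x-\hat x\|^2.$$

Here $M>0$ depends on $f$ only through local bounds on $\nabla f$ and its Lipschitz constant. Replacing $\hat x$ by $x+t(\hat x-x)$ and using convexity, we obtain

$$G_\alpha(x)+G_\beta(x)\ge\theta t\,[f(x)-f(\hat x)]-Mt^2\|x-\hat x\|^2,\qquad0\le t\le1.\tag{9}$$

We say that HOC **contracts at $p$** if there are a neighborhood $U'$ of $p$ and a number $q<1$ such that $e_2\le qe_0$ for every objective $f_z$ with $z\in U'$ and every start $x_0\in F\cap U'$. For small $U'$, all the minimizers involved exist because $F$ is closed near $p$.

**Theorem 5.2.** Under (A1)–(A3), HOC contracts at $p$ if and only if uniform splitting holds at $p$.

*Proof.* Assume uniform splitting. If $z$ and $x_0$ are close enough to $p$, then $x_1$ and the solution $\hat x$ lie in $U$, since neither is farther from $z$ than $x_0$ is. The constants in (9) can be chosen independently of $z$. Because $\|x_1-\hat x\|^2\le2e_1$, relations (3) and (9) give

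$$e_1-e_2\ge(\theta t-2Mt^2)e_1.$$

A small fixed $t>0$, together with $e_1\le e_0$, proves contraction.

Conversely, assume contraction, and fix $x\in F$ near $p$. The linking groups are disjoint, so no nonaffine constraint is exempted in (A3) for both decompositions. Hence $w_\alpha+w_\beta$ verifies Slater's condition at $x$. Define

$$\pi(c)=\max\{c^td:d\in T(x),\ \|d\|\le1\},$$

and define $\pi_j$ in the same way from $T_j(x)$. These functions are 1-Lipschitz.

First let $\pi_\alpha(c)=0$. Take $x_0=x$ and $z=x+\tau c$ with $\tau>0$ small. Then $x_1=x$. From the identity

$$f_z(x)-f_z(x+\tau d)=\tau^2\left(c^td-\tfrac12\|d\|^2\right)$$

we obtain $e_0-e_2\le\frac12\tau^2\pi_\beta(c)^2$. Feasible directions are dense in $T(x)$, so the same identity gives $\liminf_{\tau\downarrow0}e_0/\tau^2\ge\frac12\pi(c)^2$. Contraction therefore implies

$$\pi(c)\le\gamma\,\pi_\beta(c),\qquad\gamma=(1-q)^{-1/2}.$$

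For arbitrary $c$, let $a$ be its projection onto $T_\alpha(x)$. Then $\pi_\alpha(c-a)=0$ and $\|a\|=\pi_\alpha(c)$. Consequently,

$$\pi(c)\le\|a\|+\gamma\,\pi_\beta(c-a)\le(1+\gamma)\,[\pi_\alpha(c)+\pi_\beta(c)].$$

This is an inequality between support functions of compact convex sets. With $B$ the closed unit ball, it says that

$$T(x)\cap B\subset(1+\gamma)\,[(T_\alpha(x)\cap B)+(T_\beta(x)\cap B)].$$

Thus (7) holds with $\kappa=1+\gamma$. ∎

**Theorem 5.3.** Let $\nabla f$ be locally Lipschitz, and let an HOC sequence remain in a compact subset of $X$. Suppose that (A1)–(A3) and uniform splitting hold at each accumulation point. Then every accumulation point is optimal, and $e_k=o(1/k)$.

Let $\rho_k$ be the distance from $x_k$ to the solution set. If also $e_k\ge\mu\rho_k^2$ for some $\mu>0$, as holds for strongly convex $f$, then $e_{k+1}\le qe_k$ for some $q<1$ and all large $k$.

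*Proof.* Theorem 4.2(a) gives optimality, and hence $e_k\to0$ and $\rho_k\to0$. We may assume that every $e_k$ is positive.

Cover the compact set of accumulation points by finitely many balls from Lemma 5.1 with their radii halved. For large $k$, the point $x_k$ and a solution within distance $2\rho_k$ of it lie in one of the full balls. Apply (3) and (9), and maximize over $t\in[0,1]$. This gives a constant $\eta>0$ with

$$e_k-e_{k+1}\ge\eta\min\{e_k,\ e_k^2/\rho_k^2\}.$$

The linear rate follows at once. In general,

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\eta\min\left\{\frac1{e_k},\frac1{\rho_k^2}\right\}\longrightarrow\infty,$$

so $ke_k\to0$. ∎

The next result gives a sufficient test for uniform splitting that uses only the Jacobian at $p$. Let $P(x)$ be the cone defined like $T(x)$, but from the affine constraints alone.

**Theorem 5.4.** Suppose that $P(p)=(P(p)\cap V_\alpha)+(P(p)\cap V_\beta)$ and that $N(p)$ is surjective on $Z\cap V_\alpha\cap V_\beta$. Then (A2), (A3), and uniform splitting hold at $p$.

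*Proof.* Let $x\in F$ be near $p$, and split $b=x-p\in P(p)$ as $b_\alpha+b_\beta$. The gradient of an affine constraint active at $x$ vanishes on $b$, and therefore on both summands. Thus $-b_j\in P(x)$.

If $d\in P(x)$, then $d+\lambda b\in P(p)$ for large $\lambda$. Splitting this vector and subtracting $\lambda b_j$ gives $d=d_\alpha+d_\beta$ with $d_j\in P(x)\cap V_j$. Only finitely many cones $P(x)$ occur. By Hoffman's bound, the summands can be chosen with $\|d_j\|\le C\|d\|$, where $C$ is independent of $x$ and $d$.

Near $p$, the matrix $N(x)$ has a uniformly bounded right inverse $R(x)$ with range in $Z\cap V_\alpha\cap V_\beta$. For $d\in T(x)$, replace the summands by

$$d_\alpha+R(x)N(x)d_\beta,\qquad d_\beta-R(x)N(x)d_\beta.$$

Their images under $N(x)$ are $N(x)d$ and $0$, so they satisfy (7). Assumption (A2) is immediate, and (A3) holds with $w_j=-R(p)(1,\dots,1)^t$. ∎

**Corollary 5.5.** Let $f$ and $g$ have locally Lipschitz gradients, and let an HOC sequence remain in a compact subset of $X$. The conclusions of Theorem 5.3 hold in either of the following cases:

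(a) Every accumulation point is regular and satisfies condition (2).

(b) The constraints are linear, and every accumulation point is safe.

*Proof.* In case (a), the rows of $J$, $H_\alpha$, and $H_\beta$ are independent, which gives the surjectivity required in Theorem 5.4. To split $d\in P(p)$, solve

$$Jd_\beta=0,\qquad H_\alpha d_\beta=H_\alpha d,\qquad H_\beta d_\beta=0,$$

and put $d_\alpha=d-d_\beta$. In case (b), $N$ has no rows, and $P(p)$ splits by Theorem 4.2(b). ∎

## VI. Example Problems

In each example, $p=0$ is a regular point.

**Example 6.1: Rates beyond the earlier conditions.** Let

$$F=\{(u,v,t):t\ge(u-v)^2,\ u\ge0\},\qquad y_\alpha=u,\quad y_\beta=v.$$

The cone $P(0)=\{u\ge0\}$ splits, and the nonlinear constraint has nonzero derivative along the $t$ axis. Theorem 5.4 therefore applies.

Condition (2) fails because of the active bound on $u$. Assumption 4.1 of [10] fails as well. It would require the feasible displacement $(s,s,0)$, with $s>0$, to be the sum of a point of $F_\alpha(0)$ and a point of $F_\beta(0)$. Each summand would have $t\ge s^2$, which is impossible.

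**Example 6.2: Safety without contraction.** With the same linking variables, let

$$F=\{(u,v,t):t\ge u+2v^2,\ t\ge-u\}.$$

Assumptions (A1)–(A3) hold with $w_j=(0,0,1)$. Every vector of $T(0)=\{t\ge|u|\}$ splits as $(0,v,0)+(u,0,t)$. The origin is therefore safe, although the matrix in (2) has four rows and three columns.

At $(-s^2,s,s^2)$ with $s\ne0$, the space $\ker J$ is spanned by $(-2s,1,2s)$. This vector lies in neither $V_\alpha$ nor $V_\beta$, so splitting fails there. By Theorem 5.2, HOC does not contract at the origin.

**Example 6.3: The need for the reduced cones.** Let $y_\alpha=(u_1,u_2)$ and $y_\beta=v$. Put $\varphi(v)=v^2/(2+v/2)$ and

$$g=\frac{u_2^2}{2+v}-u_1,\qquad f=v+v^2+(u_1-\varphi(v))^2+(u_2-v)^2.$$

Take $X$ to be a small ball about the origin. On $X$, the function $g$ is convex, the Hessian of $f$ is positive definite, and $\partial f/\partial v>0$.

Start at $(\varphi(s),s,s)$ with $s>0$ small. In Problem $\alpha$, the constraint reads $v\ge s/2$, so the first step sets $v=s/2$. The unconstrained minimizer for Problem $\beta$ is then $(\varphi(s/2),s/2,s/2)$, which is feasible. The sequence therefore converges to the origin. However, $(0,0,v)$ is feasible and has a smaller objective value for small $v<0$.

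Here $T(0)=(T(0)\cap V_\alpha)+(T(0)\cap V_\beta)$, which is the polar form of the cone condition in Theorem 4.1 of [3]. That intermediate theorem is thus false as stated. So is the assertion in Sec. II.B of [3] that every accumulation point solves both Problem $\alpha$ and Problem $\beta$. The main result of [3] remains true by Corollary 4.5, whose proof uses neither statement. Our procedure gives $W_\alpha=\{0\}$ in this example, and condition (5) fails as it should.

## VII. Conclusions

An accumulation point of HOC is optimal whenever the feasible displacements split between the reduced cones of the two decompositions. For constraint functions that are convex and analytic on $\mathbb R^n$, this condition is necessary if all objectives are to be covered. At regular points it can be checked by linear programming and rank computations. Under (A1)–(A3), its uniform version characterizes local contraction on least-distance problems and supplies rates for general convex objectives with locally Lipschitz gradients. We have not determined whether (A2) can be removed from that characterization.
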